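# Minimax Rates of Deepsets for Growing Neighborhoods under Independent or Dependent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Deepsets networks are used to estimate how the outcome of a region depends on its unordered neighbors. For $N$ neighbors with $M$ confounders each and smoothness $\beta$, Dai et al. (2024) give the minimax rate $n^{-2\beta/(MN+2\beta)}$ with $N$ fixed, which shows no benefit from permutation invariance. We determine the minimax risk over the same function class jointly in $n$ and $N$. For independent neighbors, our bounds match up to constants for all $n$, $N$ and $\beta$. For arbitrarily dependent neighbors they also match up to constants, except for a power of $\log N$ in one intermediate range when $\beta\ge3$. Consistency in the independent case is possible exactly when $\log n\gg N^{M/(M+2\beta)}$. In the dependent case the condition is $\log n\gg N^{M/\beta}$ if $\beta\ge M$, and there is a sharp threshold at $\log n\sim\frac{M-\beta}{\min(\beta,2)}N\log N$ if $\beta<M$. The upper bounds are attained by ReLU Deepsets whose output layer is fitted by least squares.

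## 1 Introduction

### 1.1 Background

In a ride-sharing market, the revenue of a region responds to the orders, drivers and subsidies in the regions around it. Evaluating a policy from logged data therefore involves a regression on a whole neighborhood. Dai et al. (2024) assume that the regression function is permutation invariant (PI) in the neighbors. They fit it with a Deepsets network (Zaheer et al., 2017), which they call the permutation invariant estimator (PIE).

Suppose there are $N$ neighbors, each described by $M$ confounders, and that the partial derivatives up to order $\beta$ are bounded. Theorems 3 and 4 of Dai et al. give upper and lower bounds on the squared error of order
$$n^{-2\beta/(MN+2\beta)},\tag{1}$$
with unmatched factors depending on $N$. This is also the rate without invariance (Stone, 1982).

However, (1) exceeds $e^{-2\beta/M}$ whenever $n\le e^N$. For large neighborhoods, the factors hidden in (1) thus decide whether anything can be learned. We identify these factors and show that invariance changes the order of $\log n$ needed for learning.

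### 1.2 Related Works

Our results are connected to three lines of research.

#### 1.2.1 Statistical Gains from Invariance

Following Bietti et al. (2021), Tahmasebi and Jegelka (2023) showed that invariance under a finite group effectively multiplies the sample size by the order of the group. They consider $L_2$-Sobolev classes on a fixed manifold and use Weyl asymptotics. For sets, this suggests replacing $n$ by $nN!$ in (1).

Tahmasebi and Weber (2026) obtained minimax rates that are uniform in the set size. They assume that the error of approximation by invariant polynomials decays uniformly in that size. Here the approximation error has to be derived from bounds on derivatives, and it depends on both $N$ and the design. These papers are the closest to ours.

#### 1.2.2 Approximation of Invariant Functions

Deepsets are universal (Zaheer et al., 2017; Yarotsky, 2022). Siegel et al. (2026) proved approximation rates for them at fixed $N$ and Hölder exponents at most one. Bachmayr et al. (2024) and Lu et al. (2025) studied the dependence on $N$ under the stronger assumptions of analyticity and mixed smoothness, respectively. Our count of symmetric monomials uses the generating-function method found in the former paper.

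#### 1.2.3 Smooth Functions without Invariance

Nagler (2026) removed the logarithmic factors from the risk of ReLU least squares in fixed dimension. Krieg (2019) studied uniform recovery of functions with bounded partial derivatives in dimension $d$, and found the sharp factor $d^{\beta/2}$ for even $\beta$. That factor appears in our distribution-free rate for very large samples. For smaller samples, invariance leads to different behavior.

### 1.3 Contributions

First, we bound the distribution-free minimax risk from both sides, with constants independent of $n$ and $N$. For $\beta\ge3$ the risk has three regimes, and in the middle one its decay with $n$ reflects only two derivatives. The main tool is a compression result for multisets: the configurations of $N$ points fall into $e^{Ck}$ classes, on each of which every target function varies by at most $CNk^{-\beta/M}$.

Second, we find the exact order of the risk for independent neighbors. The $nN!$ rule is correct when $\log n\ge N$, and it is too optimistic by an unbounded factor when $\log n=o(N)$.

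Third, we derive the sample-size thresholds for consistency and an error bound for policy evaluation.

The results have two limitations. In the middle regime with $\beta\ge3$, the distribution-free bounds differ by a power of $\log N$. Also, only the output weights of our networks are trained, and we do not bound the size of the fixed hidden layers.

### 1.4 Paper Outline

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses open questions. The proofs are in the Appendix.

## 2 Regression under Spatial Interference

Let $I=[0,1]^M$. We observe $n$ i.i.d. copies $(X_{(j)},Y_{(j)})$ of
$$Y=f^*(X)+\xi,\qquad X=(X_1,\dots,X_N)\in I^N,$$
where $X$ has law $P_X$. A function on $I^N$ is PI if reordering its $N$ arguments does not change its value.

### 2.1 PIE with a Fitted Output Layer

A *PIE network* is a function $\psi\big(\sum_{q=1}^N\varphi(x_q)\big)$, where $\varphi$ and $\psi$ are ReLU networks. A *PIE space* $V$ is the linear span of finitely many PIE networks. We use the estimator
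$$\widehat v\in\arg\min_{v\in V}\sum_{j=1}^n\{Y_{(j)}-v(X_{(j)})\}^2,\qquad \widehat f=\max\{-J,\min\{J,\widehat v\}\}.\tag{2}$$
Here $J$ is a bound on $|f^*|$, and ties are resolved by taking the coefficient vector of least norm. Networks can be run in parallel and clipping is a ReLU operation, so $\widehat f$ is itself a PIE network.

### 2.2 Application to Policy Evaluation

Consider $R$ regions with $N$ neighbors each. Let $\mathbf X_i$ and $\mathbf A_i$ collect the confounders and binary treatments of region $i$ and its neighbors, and let $Y_i=f_i(\mathbf X_i,\mathbf A_i)+\xi_i$. A deterministic policy $\pi$, applied to each region separately, has value
$$\mathcal J(\pi)=\sum_{i=1}^R\mathbb E f_i(\mathbf X_i,\pi(\mathbf X_i)).$$
Given $2n$ i.i.d. days, the value-based estimator $\widehat{\mathcal J}(\pi)$ fits each $f_i$ on the first $n$ days and averages $\sum_i\widehat f_i(\mathbf X_i,\pi(\mathbf X_i))$ over the others. The fit uses (2) on the $N+1$ units, after the encoding described in Appendix E.

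## 3 Theoretical Results

Constants $C,c>0$, and those implicit in $\asymp$, depend only on $M,\beta,J,\sigma$ and, where they are assumed, the bounds $\overline P,\underline P$ below. **They never depend on $n$ or $N$.**

### 3.1 Theoretical Properties of PIE

We work with the function class of Dai et al.

**Assumption 1 (Invariance and smoothness).** For an integer $\beta\ge1$, the function $f^*$ belongs to
$$\mathcal W_N=\Big\{f\in C(I^N):\ f\text{ is PI},\ \max_{|p|\le\beta}\|D^pf\|_\infty\le J\Big\},$$
where $D^p$ denotes a weak derivative.

**Assumption 2 (Noise).** $\mathbb E(\xi\mid X)=0$ and $\mathbb E(\xi^2\mid X)\le\sigma^2$, where $\sigma>0$.

For a family $\mathcal P$ of laws on $I^N$, the minimax risk is
$$\mathcal R_n(\mathcal P)=\inf_{\tilde f}\ \sup\ \mathbb E\|\tilde f-f^*\|^2_{L_2(P_X)}.$$
The infimum is over all estimators. The supremum is over $P_X\in\mathcal P$ and all models satisfying Assumptions 1 and 2.

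Put
$$K=\min\{N,\log(en)\},\qquad \rho=n^{-1/(MN+2\beta)},\qquad \nu=\min\{\beta,2\},$$
and let $\Gamma(r)=\min\{Nr^\nu,(Nr^\nu)^{\beta/\nu}\}$. The two rates are
$$\varepsilon_{\rm dep}=\min\big\{1,\ K^{-\beta/M}\,\Gamma(\rho)\big\},\qquad \varepsilon_{\rm ind}=\min\big\{1,\ \sqrt{N/K}\;K^{-\beta/M}\rho^{\beta}\big\}.$$
Finally, let $L=(\log eN)^{2\beta}$ if $\beta\ge3$ and $e^N<n<N^{(MN+2\beta)/2}$. In all other cases let $L=1$.

The first theorem places no condition on the design.

**Theorem 1 (Convergence rate under arbitrary dependence).** For all $n,N\ge1$ there is a PIE space, depending only on $(n,N,M,\beta)$, such that under Assumptions 1 and 2, for every $P_X$,
$$\mathbb E\|\widehat f-f^*\|^2_{L_2(P_X)}\le C\,\bar\varepsilon(n,N)^2,\qquad \bar\varepsilon(n,N)=\min\big\{L\,\varepsilon_{\rm dep},\ N(\log en)^{-\beta/M}\big\}.$$

A faster rate holds when the neighbors are close to independent.

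**Assumption 3 (Domination by an independent design).** $P_X\le\overline P\,\mu^{\otimes N}$ for some probability measure $\mu$ on $I$.

The measure $\mu$ may be unknown and need not have a density.

**Theorem 2 (Convergence rate under independence).** For all $n,N\ge1$ there is a PIE space, depending only on $(n,N,M,\beta)$, such that under Assumptions 1–3,
$$\mathbb E\|\widehat f-f^*\|^2_{L_2(P_X)}\le C\varepsilon_{\rm ind}^2 .$$

For the corresponding lower bound we use the density condition of Dai et al., which implies Assumption 3.

**Assumption 4 (Bounded density).** $P_X$ has a density on $I^N$ with values in $[\underline P,\overline P]$, where $\underline P>0$.

**Theorem 3 (Minimax optimality).** The following hold for all $n,N\ge1$, already for $N(0,\sigma^2)$ noise.

(a) There is a law $P_X$ with $\mathcal R_n(\{P_X\})\ge c\,\varepsilon_{\rm dep}^2$.

(b) Every $P_X$ satisfying Assumption 4 has $\mathcal R_n(\{P_X\})\ge c\,\varepsilon_{\rm ind}^2$.

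(c) If invariance is dropped from Assumption 1, the minimax risk under Assumption 4 is at least $c\rho^{2\beta}$.

For $\beta\ge2$, the rates before truncation at one have the following orders.

| Sample size | $\varepsilon_{\rm dep}$ | $\varepsilon_{\rm ind}$ |
|---|---|---|
| $n\le e^N$ | $N(\log en)^{-\beta/M}$ | $N^{1/2}(\log en)^{-1/2-\beta/M}$ |
| $e^N<n<N^{(MN+2\beta)/2}$ | $N^{1-\beta/M}\rho^2$ | $N^{-\beta/M}\rho^\beta$ |
| all larger $n$ | $N^{\beta/2-\beta/M}\rho^\beta$ | $N^{-\beta/M}\rho^\beta$ |

For large $n$, the optimal factor in front of (1) therefore has order $N^{-2\beta/M}$ under Assumption 4, and order $N^{\max(\beta,2)-2\beta/M}$ over all designs. The theorems also give the sample size needed for consistency.

**Corollary 1 (Thresholds).** Let $N\to\infty$ and $n=n_N$, with the other parameters fixed.

(i) Over the designs of Assumption 3, $\mathcal R_n\to0$ if and only if $\log n/N^{M/(M+2\beta)}\to\infty$.

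(ii) Over all designs, if $\beta\ge M$, then $\mathcal R_n\to0$ if and only if $\log n/N^{M/\beta}\to\infty$.

(iii) Over all designs, if $\beta<M$, put $a_*=(M-\beta)/\min(\beta,2)$. Then $\mathcal R_n\to0$ if $\liminf\frac{\log n}{N\log N}>a_*$, and $\liminf\mathcal R_n>0$ if $\limsup\frac{\log n}{N\log N}<a_*$.

Without invariance, Theorem 3(c) shows that $\log n/N\to\infty$ is necessary even for the uniform design. Hence, for $\beta>M$, invariance makes a subexponential sample sufficient however the neighbors depend on one another.

### 3.2 Nondynamic Results

**Corollary 2 (Policy evaluation).** In the setting of Section 2.2, suppose that for every $i$:

- $f_i$ is invariant under permutations of the neighbors' confounder-treatment pairs;
- for each treatment vector, $f_i$ is continuous in $\mathbf X_i\in I^{N+1}$, with weak derivatives of orders $0,\dots,\beta$ bounded by $J$;
- $\xi_i$ satisfies Assumption 2 conditionally on $(\mathbf X_i,\mathbf A_i)$;
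- $\mathbb P(\mathbf A_i=\pi(\mathbf X_i)\mid\mathbf X_i)\ge1/\omega$.

Then
$$\mathbb E\{\widehat{\mathcal J}(\pi)-\mathcal J(\pi)\}^2\le CR^2\{\omega\,\bar\varepsilon(n,N+1)^2+n^{-1}\}.$$

For fixed $N$ and $\omega$, the dimension $(M+1)(N+1)$ in Corollary 2 of Dai et al. is thus replaced by $M(N+1)$. We make no optimality claim for estimating the scalar $\mathcal J(\pi)$.

## 4 Discussion

Permutation invariance leaves the exponent in (1) unchanged, but it changes the minimax rate once the neighborhood size is taken into account. The size of the gain depends on the joint law of the neighbors. Three questions remain open.

*(i) The middle regime.* For $\beta\ge3$, we do not know whether the factor $L$ in Theorem 1 can be removed. It does not affect Corollary 1.

*(ii) Training the hidden layers.* It would be useful to attain these rates with fully trained networks of controlled size.

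*(iii) Intermediate dependence.* Autoregressive spatial models are covered by Theorem 1, but may allow rates closer to those of Theorem 2.

# Appendix

## A Definitions and Notation

Dividing $Y$ by $J$, we take $J=1$. Write
$$d=MN,\qquad\gamma=\beta/M,\qquad\ell=N^{-1/M},$$
and note that $\rho^{-d}=n\rho^{2\beta}$. Numbered constants depend only on $M$ and $\beta$. Other auxiliary symbols are local to each proof.

The class $\mathcal W_N$ is compact in the uniform norm. Its $C^\infty$ members are dense: average $f((1-\delta)x+\delta U)$ over a vector $U$ whose coordinates are i.i.d. with a smooth density compactly supported in $(0,1)$. We may therefore assume that $f$ is smooth when bounding approximation errors.

We identify configurations with multisets. We write $x+x'$ for their union and $2x$ for $x+x$. For multisets $x,y$ of the same size $u$, define
$$\Delta(x,y)=\sup_{f\in\mathcal W_u}|f(x)-f(y)|\le2 .$$
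This satisfies the triangle inequality. Freezing some arguments of a smooth member of the class gives a member of the class in the remaining arguments, so
$$\Delta(x+x',y+y')\le\Delta(x,y)+\Delta(x',y').\tag{3}$$

## B Proof of Theorem 1

### B.1 Error Decomposition

The first lemma is a variant of Theorem 1 of Mourtada et al. (2022), and we use their leave-one-out argument.

**Lemma 1.** If $\dim V\le D$, the estimator (2) satisfies
$$\mathbb E\|\widehat f-f^*\|_{L_2(P_X)}^2\le4\inf_{v\in V}\|v-f^*\|_{L_2(P_X)}^2+(4\sigma^2+8)D/n .$$

*Proof.* Add an independent observation $(X,Y)$. Let $\tilde Y$ be its fitted value in the least-squares fit to all $n+1$ observations, and let $\lambda$ be the corresponding diagonal entry of the projection matrix.

The value $\tilde Y$ is affine in $Y$ with slope $\lambda$, and it equals $\widehat v(X)$ when $Y=\widehat v(X)$. Hence
$$\tilde Y-f^*(X)=(1-\lambda)\{\widehat v(X)-f^*(X)\}+\lambda\xi .$$
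The two terms are orthogonal conditionally on the design. Splitting according to whether $\lambda\le1/2$ gives
$$\mathbb E\{\widehat f(X)-f^*(X)\}^2\le4\,\mathbb E\{\tilde Y-f^*(X)\}^2+4\,\mathbb P(\lambda>1/2).$$
By exchangeability, $\mathbb E\lambda\le D/(n+1)$, and $\mathbb E\{\tilde Y-f^*(X)\}^2$ equals the expected average in-sample error. The latter is at most $\inf_v\|v-f^*\|^2_{L_2(P_X)}+\sigma^2D/(n+1)$. ∎

The next lemma converts approximation spaces into PIE spaces.

**Lemma 2.** Let $\delta>0$ and let $V$ be a function space of dimension at most $D$.

(a) Let $\mathcal P$ be the family of all laws on $I^N$, or the family of all $\mu^{\otimes N}$. Suppose that $V$ consists of continuous PI functions and that $\operatorname{dist}_{L_2(P)}(f,V)\le\delta$ for all $f\in\mathcal W_N$ and $P\in\mathcal P$. Then some PIE space of dimension at most $D$ has this property with $3\delta$ in place of $\delta$.

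(b) Suppose that $V$ consists of arbitrary real functions and that $\operatorname{dist}_\infty(f,V)\le\delta$ for all $f\in\mathcal W_N$. Then some space of continuous PI functions of dimension at most $D$ has this property with $2\delta$ in place of $\delta$.

*Proof.* (a) The family $\mathcal P$ is weakly compact. The open sets $\{(f,P):\|f-v\|_{L_2(P)}<2\delta\}$, $v\in V$, cover $\mathcal W_N\times\mathcal P$, so finitely many $v$ suffice.

PIE networks are uniformly dense in the continuous PI functions. Indeed, polynomials in the power sums $\sum_qx_q^\alpha$ are dense by the Stone–Weierstrass theorem, and ReLU networks approximate polynomials on compact sets. Approximate a basis of $V$ so closely that each of the finitely many $v$ changes by at most $\delta$.

(b) Let $\Lambda$ be multilinear interpolation on a grid, followed by averaging over permutations. It is a linear contraction in the uniform norm. If the grid is fine enough, then $\|\Lambda f-f\|_\infty\le\delta$ on $\mathcal W_N$. Take the space $\Lambda V$. ∎

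### B.2 Approximation Error

**Proposition 1.** There is $C_0\ge1$ such that $\mathcal W_N$ can be approximated in the uniform norm by linear spaces with the following dimensions and errors.

(a) For every integer $k\ge1$: dimension at most $e^{C_0k}$ and error at most $CNk^{-\gamma}$.

(b) For $0<r\le1$: dimension at most $(C_0/r)^d$ and error at most $C\ell^\beta(Nr^\nu)^{\beta/\nu}$.

(c) For $\beta\ge3$ and $N^{-1/2}\le r\le1$: dimension at most $(C_0/r)^d$ and error at most $C\ell^\beta Nr^2(\log eN)^{2\beta}$.

In each case we approximate $f(x)$ by a linear combination of the values of $f$ on a fixed finite set of multisets, with weights depending only on $x$. The size of that set bounds the dimension.

**Local moments.** Let $Q\subset I$ be a closed box with sides at most $s$, and fix $z\in Q$. For $x\in Q^u$ put
$$m(x)=\Big(\sum_{q=1}^u\{(x_q-z)/s\}^\alpha\Big)_{1\le|\alpha|<\beta}.$$
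The entries lie in $[-u,u]$. For $\beta=1$ the vector is empty.

**Lemma 3.** Let $g$ be a smooth PI function of $u$ points. Suppose that on $Q^u$,
$$|D^pg|\le1\quad(|p|=\beta),\qquad |D^pg|\le As^{\beta-|p|}\quad(1\le|p|<\beta).\tag{4}$$
Let $T$ be its Taylor polynomial of degree $\beta-1$ at $(z,\dots,z)$. Then $T$ is PI, and on $Q^u$,
$$|D^p(g-T)|\le(Mus)^{\beta-|p|}\quad(|p|\le\beta),\qquad |T(x)-T(y)|\le CA(us)^\beta|m(x)-m(y)|_\infty .$$

*Proof.* The base point is fixed by permutations, so $T$ is PI. The first bound is Taylor's theorem, since $Q^u$ has $\ell_1$-diameter at most $Mus$.

Put $w_q=(x_q-z)/s$. By symmetry, the nonconstant part of $T$ is a combination of at most $C$ sums
$$\sum_{q_1,\dots,q_t\text{ distinct}}w_{q_1}^{\alpha_1}\cdots w_{q_t}^{\alpha_t},\qquad \alpha_i\neq0,\quad\sum_i|\alpha_i|<\beta,$$
with coefficients bounded by $As^\beta$. By inclusion–exclusion over coincidences among the indices, each sum is a polynomial of degree at most $t<\beta$ in the entries of $m(x)$. Its coefficients do not depend on $u$. The second bound follows from the mean value theorem. ∎

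We apply this lemma along a tree.

**Lemma 4.** For integers $1\le u\le v$, the multisets of size $u$ can be divided into at most $e^{Cv}$ classes of $\Delta$-diameter at most $Cuv^{-\gamma}$.

*Proof.* *Step 1: patterns and blocks.* Take a surjection $\zeta:[0,1]\to I$ with $|\zeta(t)-\zeta(t')|_\infty\le C|t-t'|^{1/M}$ (a Peano curve; see Milne, 1980). Let $I_i=\zeta([(i-1)/v,i/v])$ for $1\le i\le v$.

Label the points of a multiset so that $x_q\in I_{i_q}$ with $i_1\le\dots\le i_u$. Assign to the $q$th point the *slot* $i_q+q$. The slots are distinct elements of $\{1,\dots,2v\}$. Their set, which we call the *pattern*, determines $(i_q)$. There are at most $4^v$ patterns.

Let $2^{j_*}$ be the least power of two that is at least $2v$. A *block of height $j$* is a dyadic interval $B\subset\{1,\dots,2^{j_*}\}$ of length $2^j$. It contains the slots of $u_B\le2^j$ points, which we denote by $x_B$. Empty blocks are ignored.

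The indices $i_q$ of these points differ by less than $2^j$. Hence the smallest box $Q_B$ containing the corresponding sets $I_{i_q}$ has sides at most
$$s_j=C(2^j/v)^{1/M},$$
where we take $C\ge1$. The boxes depend only on the pattern and are nested along the tree. Fix a corner of each box, and let $m_B$ be the associated moment vector at scale $s_j$.

*Step 2: the classes.* Put $x$ and $y$ in the same class if they have the same pattern and, for every $j$ and every block $B$ of height $j$, the vectors $m_B(x_B)$ and $m_B(y_B)$ agree after rounding down to multiples of $2^{-4\beta j}$.

There are at most $4v2^{-j}$ blocks of height $j$, and each has at most $e^{C(j+1)}$ rounded vectors. The number of classes is thus at most
$$4^v\exp\Big\{Cv\sum_{j\ge0}(j+1)2^{-j}\Big\}\le e^{Cv}.$$

*Step 3: the diameter.* Let $x,y$ lie in one class, and put $A_j=(M2^{j+2})^\beta$. We claim that if $B$ has height $j$ and $g$ is a smooth PI function satisfying (4) on $Q_B^{u_B}$ with $A=A_j$ and $s=s_j$, then
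$$|g(x_B)-g(y_B)|\le C'u_Bv^{-\gamma}\sum_{i=0}^j2^{-i}.\tag{5}$$

For $j=0$ there is one point, and the difference is at most $MA_0s_0^\beta\le C'v^{-\gamma}$.

For $j\ge1$, write $g=T+(g-T)$ as in Lemma 3. Since $\gamma\le\beta$,
$$|T(x_B)-T(y_B)|\le CA_j(2^js_j)^\beta2^{-4\beta j}\le C'2^{-j}v^{-\gamma},$$
with $C'$ independent of $j$. Since $s_j\le2s_{j-1}$,
$$|D^p(g-T)|\le(M2^{j+1}s_{j-1})^{\beta-|p|}\le A_{j-1}s_{j-1}^{\beta-|p|},$$
and the derivatives of order $\beta$ remain bounded by one.

Now change $x_B$ into $y_B$ one child block at a time. With the points of the other child frozen, $g-T$ satisfies the induction hypothesis. Adding the bounds for the children to the bound for $T$ proves (5).

At the root $s_{j_*}\ge1$, so (5) applies to every smooth $f\in\mathcal W_u$. ∎

To use fewer than $e^{CN}$ classes, we merge points while preserving their local moments. The next lemma adapts the critical-point idea behind the degree principle of Görlach et al. (2016). Put $b=(\beta+2)^M$.

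**Lemma 5.** For every multiset in a closed box $Q\subset I$, there is a multiset in $Q$ of the same size that has the same power sums of degree less than $\beta$ and at most $b$ distinct points.

*Proof.* Let $x\in Q^u$, where $Q=\prod_i[a_i,a_i']$. For $\lambda>0$, let $y$ minimize
$$\sum_{q,i}y_{q,i}^{\beta+1}+\lambda\sum_{|\alpha|<\beta}\Big(\sum_qy_q^\alpha-\sum_qx_q^\alpha\Big)^2$$
over $Q^u$. Each coordinate of $y$ is either an endpoint or a stationary coordinate. Hence there is a polynomial $P$ of degree less than $\beta$, the same for all $q$, such that every $y_q$ solves
$$(z_i-a_i)(z_i-a_i')\{(\beta+1)z_i^\beta+\partial_iP(z)\}=0,\qquad i=1,\dots,M.$$

The $i$th equation expresses $z_i^{\beta+2}$ through terms of lower total degree. On the solution set, every polynomial therefore agrees with one of degree at most $\beta+1$ in each variable. These polynomials form a space of dimension $b$. Since polynomials interpolate arbitrary data on finite sets, there are at most $b$ solutions.

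The minimum is at most $Mu$, so the power sums of $y$ converge to those of $x$ as $\lambda\to\infty$. Having at most $b$ distinct points is a closed condition, so any limit point works. ∎

A multiset $S$ of size $u>b$ has $b+1$ points in some cube of side at most $Cu^{-1/M}$, by the pigeonhole principle. Replace these points using Lemma 5, so that two of them coincide. In Lemma 3, the value of $T$ is unchanged and the remainder is at most $Cu^{-\gamma}$. By (3), we obtain a point $z$ and a multiset $S'$ of size $u-2$ with
$$\Delta(S,\ S'+2\{z\})\le Cu^{-\gamma}.\tag{6}$$

**Proof of Proposition 1(a).** If $k\ge N$, use Lemma 4 with $u=N$ and $v=k$, and choose one representative from each class.

Suppose $k<N$. Put $\lambda_i=N/(2^ik)$, and let $t$ be the first index with $\lambda_t\le1$, so that $2^t\le2N/k$. Let $\theta=\min\{\gamma,1/2\}$, and for $i<t$ let $v_i=k\lambda_i^{-1/(2\gamma)}\le k$.

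Start from $x^0=x$. Given $x^i$ of size at most $k\lambda_i$, where $i<t$, apply (6) repeatedly to the unpaired points until at most $\max\{v_i,b\}$ of them remain. Call the remainder $S_i$, and let $x^{i+1}$ contain one point from each pair. Then $x^{i+1}$ has size at most $k\lambda_{i+1}$, and
$$\begin{aligned}\Delta(x^i,S_i+2x^{i+1})&\le C\sum_{v_i<u\le k\lambda_i}u^{-\gamma}\\&\le Ckv_i^{-\gamma}+Ck^{-\gamma}\sum_{k<u\le k\lambda_i}(u/k)^{-\theta}\le Ck^{1-\gamma}\lambda_i^{1-\theta}.\end{aligned}$$

Next we replace each piece by a representative.

- If $v_i\ge1$, apply Lemma 4 to $S_i$ with $v=\lceil\max\{v_i,b\}\rceil$. Counting all possible sizes, there are at most $e^{Cv_i}$ representatives $\bar S_i$. The cost in $\Delta$ is at most $Cv_i^{1-\gamma}\le Ckv_i^{-\gamma}$.
- If $v_i<1$, obtain $\bar S_i$ by moving all points of $S_i$ to the origin. The cost is at most $2\le2kv_i^{-\gamma}$.
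- Apply Lemma 4 to $x^t$ with $v=k$. There are at most $e^{Ck}$ representatives $\bar x^t$, and the cost is at most $Ck^{1-\gamma}$.

Let $\bar x=\sum_{i<t}2^i\bar S_i+2^t\bar x^t$, which has size $N$. By (3),
$$\Delta(x,\bar x)\le Ck^{1-\gamma}\Big(\sum_{i<t}2^i\lambda_i^{1-\theta}+2^t\Big)\le CNk^{-\gamma}\Big(\sum_{i<t}\lambda_i^{-\theta}+2\Big)\le CNk^{-\gamma}.$$

The total multiplicity of the points moved to the origin is determined by the other pieces. Hence $\bar x$ takes at most $\exp(Ck+C\sum_iv_i)\le e^{Ck}$ values. Approximate $f(x)$ by $f(\bar x)$. ∎

**Proof of Proposition 1(b).** Let $h=1/\lceil1/(\ell r)\rceil$. The grid of mesh $h$ in $I$ has $G\le3^MNr^{-M}$ points. It therefore carries at most $\binom{G+N}{N}\le(C/r)^d$ multisets of size $N$.

Let $\Lambda$ be univariate piecewise linear interpolation with mesh $h$. For $\beta\le2$, applying $\Lambda$ in all $d$ coordinates gives error at most $dh^\beta$, as required.

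For $\beta\ge3$, put $H=h\lceil\sqrt N\rceil$. If $2\beta H>1$, the claimed error exceeds a constant and the zero space suffices. Otherwise, each grid interval lies in the convex hull of $\beta$ grid points of $[0,1]$ with spacing $H$. Let $Pg$ be the polynomial of degree less than $\beta$ interpolating $g$ at these points. On that grid interval define
$$Tg=\Lambda g+(Pg-\Lambda Pg).$$

On the convex hull we have $|(Pg)''|\le CH^{-2}\|g\|_\infty$. Rolle's theorem also gives $|(g-Pg)''|\le(\beta H)^{\beta-2}\|g^{(\beta)}\|_\infty$ there. Since $g-Tg=(g-Pg)-\Lambda(g-Pg)$, it follows that
$$\|Tg\|_\infty\le(1+C/N)\|g\|_\infty,\qquad\|g-Tg\|_\infty\le Ch^2H^{\beta-2}\|g^{(\beta)}\|_\infty .$$

The function $T^{\otimes d}f$ uses only grid values of $f$. Telescoping over the coordinates gives
$$\|f-T^{\otimes d}f\|_\infty\le Cd(1+C/N)^dh^2H^{\beta-2}\le C(Nh^2)^{\beta/2}.\qquad∎$$

For part (c) we need a nearly unbiased rounding that stays inside a prescribed set. It follows from the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975).

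**Lemma 6.** Let $S\subset\mathbb R^a$ be a nonempty compact subset of a Euclidean ball of radius $\varrho$, and let $0<r\le1$. There is $S_0\subset S$ with $|S_0|\le(C/r)^a$, where $C$ is absolute, such that every $x\in S$ admits a random $y\in S_0$ with
$$|\mathbb Ey-x|_2\le2\varrho r^2,\qquad\mathbb E|y-x|_2^2\le8\varrho^2r^2 .$$

*Proof.* By scaling, assume that the ball is centered at zero and that $\varrho=1/2$. The convex hull $F$ of $\{(x,|x|_2^2):x\in S\}$ lies in the unit ball of $\mathbb R^{a+1}$. Take a maximal $r$-separated set $Z$ on the sphere of radius two. Comparing volumes with a spherical shell gives $|Z|\le2(a+1)(5/r)^a$. Let $F_0$ consist of the nearest points in $F$ to the points of $Z$.

Given a unit vector $\omega$, let $p$ maximize $\langle\omega,\cdot\rangle$ on $F$. Choose $t\ge1$ so that $z_0=p+t\omega$ lies on the sphere. Take $z\in Z$ within distance $r$ of $z_0$, and let $p'\in F_0$ be its nearest point. Since $\langle z-p',p-p'\rangle\le0$,
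$$t\langle\omega,p-p'\rangle=\langle z_0-z,p-p'\rangle+\langle z-p',p-p'\rangle-|p-p'|_2^2\le r^2 .$$
Thus every point of $F$ is within $r^2$ of the convex hull of $F_0$.

By Carathéodory's theorem, each point of $F_0$ is a convex combination of at most $a+2$ lifted points of $S$. Let $S_0$ collect these points. For $x\in S$ we obtain a random $y\in S_0$ with $|\mathbb Ey-x|_2\le r^2$ and $\big|\mathbb E|y|_2^2-|x|_2^2\big|\le r^2$. Finally,
$$\mathbb E|y-x|_2^2=\mathbb E|y|_2^2-|x|_2^2-2\langle x,\mathbb Ey-x\rangle\le2r^2.\qquad∎$$

**Proof of Proposition 1(c).** Use the patterns of Lemma 4 with $u=v=N$. Let $\kappa=2^j$ be the least power of two that is at least $\log(eN)$, and consider only the blocks of height $j$. There are at most $4N/\kappa$ of them, and $s=s_j$ satisfies $1/N\le s\le C\kappa\ell$.

Cover each $Q_B^{u_B}$ by at most $e^{C\kappa}$ compact subsets, on each of which every entry of $m_B$ varies by at most $N^{-\beta-1}$. Apply Lemma 6 to each subset, with $a=Mu_B$ and $\varrho=s\sqrt a$. This rounds $x_B$ to a random $y_B$ in the same subset.

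A smooth $g\in\mathcal W_{u_B}$ satisfies (4) with $A=N^\beta$. By Lemma 3,
$$|T(x_B)-T(y_B)|\le C(\kappa s)^\beta/N\le C(\kappa s)^\beta r^2 .$$
The remainder $g-T$ has gradient norm at most $\sqrt a\,(as)^{\beta-1}$ and Hessian operator norm at most $a(as)^{\beta-2}$. By Lemma 6 and Taylor's theorem, its expected change is at most $6(as)^\beta r^2$ in absolute value. Hence
$$|\mathbb Eg(y_B)-g(x_B)|\le C(\kappa s)^\beta r^2\le C\kappa^{2\beta}\ell^\beta r^2 .$$

Round the blocks independently, and replace them one at a time, conditioning on the others. This gives $|\mathbb Ef(y)-f(x)|\le CN\kappa^{2\beta}\ell^\beta r^2$. Over all $x$, the number of possible values of $y$ is at most
$$4^N(e^{C\kappa})^{4N/\kappa}(C/r)^{MN}\le(C_0/r)^d.\qquad∎$$

### B.3 Overall Order

By Lemmas 1 and 2, a space of dimension $D$ with uniform error $\delta$ gives risk at most $C(\delta^2+D/n)$. The risk is also always at most $4$. This settles the case $\log n<2C_0$, where $\bar\varepsilon\ge c$.

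Otherwise, use Proposition 1(a) with $k=\lfloor\log n/(2C_0)\rfloor$. Then $D/n\le n^{-1/2}\le C(\log en)^{-2\gamma}$, so the risk is at most
$$CN^2(\log en)^{-2\gamma}.\tag{7}$$

Put $C_1=C_0e^{2\beta}$ and $C_2=(M+2\beta)\log C_1$. If $\log n\le C_2N$, then $\rho\asymp1$ and $\Gamma(\rho)\asymp N$. In this case (7) and the trivial bound give risk at most $C\varepsilon_{\rm dep}^2$.

If $\log n>C_2N$, then $K=N$ and $r=C_1\rho\le1$. Moreover,
$$(C_0/r)^d/n=e^{-2\beta d}\rho^{2\beta}\le(\ell\rho)^{2\beta}\le\{\ell^\beta\Gamma(\rho)\}^2.\tag{8}$$
Use Proposition 1(b) if $\beta\le2$ or $N\rho^2\le1$, and Proposition 1(c) otherwise. The latter case implies $e^N<n<N^{(MN+2\beta)/2}$. The risk is then at most $CL^2\varepsilon_{\rm dep}^2$. Choosing between this space and the one giving (7), according to which bound is smaller, proves the theorem. ∎

## C Proof of Theorem 2

### C.1 Approximation Error

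The *level* of a monomial $z^\alpha$ on $I$ is the least $j\ge0$ with $\max_i\alpha_i<2^j$. Let $V_j$ be the span of the $2^{jM}$ monomials of level at most $j$. By Jackson's theorem on the cube (see Schultz, 1969), a function on $I$ whose derivatives up to order $\beta$ are bounded by one lies within $C2^{-\beta j}$ of $V_j$ in the uniform norm.

Fix integers $t\ge0$ and $k\ge1$. Define nondecreasing weights
$$\omega_0=0,\qquad\omega_j=2^{(2\beta+1)(j-t)}\quad(1\le j\le t),\qquad\omega_j=1+j-t\quad(j>t).$$
Let $\omega(\alpha)$ be the weight of the level of $z^\alpha$. Let $V(t,k)$ be spanned by the symmetrizations of the monomials $x_1^{\alpha_1}\cdots x_N^{\alpha_N}$ with $\sum_q\omega(\alpha_q)\le k$. This space does not depend on $\mu$.

Let $\Pi_j$ be the orthogonal projection of $L_2(\mu)$ onto $V_j$, with $\Pi_{-1}=0$. Polynomials are dense in $L_2(\mu)$, so each $f\in\mathcal W_N$ has the orthogonal expansion
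$$f=\sum_{\mathbf j}f_{\mathbf j},\qquad f_{\mathbf j}=\Big\{\bigotimes_{q=1}^N(\Pi_{j_q}-\Pi_{j_q-1})\Big\}f$$
in $L_2(\mu^{\otimes N})$.

Applying Jackson's theorem in $x_q$, with the other points frozen, gives $\sum_{\mathbf j:\,j_q=j}\|f_{\mathbf j}\|^2\le C2^{-2\beta j}$ for $j\ge1$. Therefore
$$\sum_{\mathbf j}\Big(\sum_q\omega_{j_q}\Big)\|f_{\mathbf j}\|^2\le CN\sum_{j\ge1}\omega_j2^{-2\beta j}\le CN2^{-2\beta t}.$$

Keep the terms with $\sum_q\omega_{j_q}\le k$. Their sum is represented by a polynomial whose monomials have total weight at most $k$. Symmetrizing this polynomial does not increase its distance from $f$, because $f$ and $\mu^{\otimes N}$ are invariant. Thus, for every $\mu$,
$$\operatorname{dist}^2_{L_2(\mu^{\otimes N})}\big(f,V(t,k)\big)\le CN2^{-2\beta t}/k.\tag{9}$$

### C.2 Estimation Error

The dimension of $V(t,k)$ is the number of multisets of $N$ exponents with total weight at most $k$. Put $y_\alpha=e^{-(M+1)\omega(\alpha)}$. Such a multiset is determined by its nonzero exponents, so
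$$\dim V(t,k)\le e^{(M+1)k}\prod_{\alpha\ne0}(1-y_\alpha)^{-1}.$$

The function $-\log(1-e^{-u})$ is at most $\log(1+1/u)$ for $u>0$, and at most $2e^{-u}$ for $u\ge1$. The logarithm of the product is therefore at most
$$C\sum_{j\le t}2^{jM}(1+t-j)+2\sum_{j>t}2^{jM}e^{-(M+1)(j-t)}\le C2^{tM}.$$
Hence
$$\dim V(t,k)\le\exp\{C(k+2^{tM})\}.\tag{10}$$

Now let $k=N$ and $2^{tM}\ge N$, and put $\vartheta=N2^{-tM-1}\le1/2$. Since $\sum_\alpha y_\alpha\le C2^{tM}$, counting all $N$ exponents gives
$$\dim V(t,N)\le\vartheta^{-N}e^{(M+1)N}\prod_\alpha(1-\vartheta y_\alpha)^{-1}\le(C2^{tM}/N)^N.\tag{11}$$

### C.3 Overall Order

After enlarging $C_0$ if necessary, (9)–(11) give two families of spaces.

- For $1\le k\le N$, take the least $t$ with $2^{tM}\ge k$. The dimension is at most $e^{C_0k}$, and the squared error is at most $CNk^{-1-2\gamma}$.
- For $0<r\le1$, take $k=N$ and the least $t$ with $2^t\ge1/(\ell r)$. The dimension is at most $(C_0/r)^d$, and the squared error is at most $C(\ell r)^{2\beta}$.

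Apply Lemma 2(a), Assumption 3 and Lemma 1, with $C_1$ and $C_2$ defined as in Section B.3. The case $\log n<2C_0$ is again trivial.

If $2C_0\le\log n\le C_2N$, use the first family with $k=\min\{N,\lfloor\log n/(2C_0)\rfloor\}\asymp K$. Here $\rho\asymp1$ and $D/n\le n^{-1/2}\le CK^{-2\gamma}$.

If $\log n>C_2N$, use the second family with $r=C_1\rho$, together with (8).

Since the risk is at most $4$, both cases give the bound $C\varepsilon_{\rm ind}^2$. ∎

## D Proof of Theorem 3

We use the following form of Assouad's argument (see Tsybakov, 2009, Chapter 2).

**Lemma 7.** Let $g_a$ be finitely many functions with pairwise disjoint closed supports, and suppose that $\epsilon g_a\in\mathcal W_N$ for all $a$. With norms taken in $L_2(P_X)$, for every $A>0$,
$$\mathcal R_n(\{P_X\})\ge\tfrac12e^{-2A/\sigma^2}\epsilon^2\sum_a\|g_a\|^2\,\mathbb 1\{n\epsilon^2\|g_a\|^2\le A\}.$$

*Proof.* Use Gaussian noise and the uniform prior on the functions $\epsilon\sum_a\pm g_a$, all of which lie in $\mathcal W_N$. Fix every sign except that of $g_a$.

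For any estimate, the two losses on the support of $g_a$ add up to at least $2\epsilon^2\|g_a\|^2$. The two sampling laws $Q_\pm$ have divergence $\mathrm{KL}=2n\epsilon^2\|g_a\|^2/\sigma^2$. Apply the Bretagnolle–Huber inequality $\int\min(dQ_+,dQ_-)\ge e^{-\mathrm{KL}}/2$, average over the other signs, and sum over $a$. ∎

Fix a smooth odd function $\phi:\mathbb R^M\to[-1,1]$ that is compactly supported in $(-1/2,1/2)^M$ and attains the value one. Let $C_3\ge8$ be a constant depending only on $\phi$, to be chosen in Section D.2.

Call the sample *small* if $2^MC_3\log(en)\le N$, and *large* otherwise. For large samples, $K\asymp N$. For small samples, $K=\log(en)$, $\rho\asymp1$ and $\Gamma(\rho)\asymp N$.

For a small sample, let $k$ be the least $M$th power of an integer with $k\ge C_3\log(en)$. Then $k\le N$ and $k\asymp K$. Divide $I$ into $k$ cubes of side $h=k^{-1/M}$ with centers $o_i$, and put
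$$S_i(x)=\sum_{q=1}^N\phi\{(x_q-o_i)/h\}.\tag{12}$$

### D.1 Arbitrary Designs

Suppose that $\tau\ge1$ and $H\le1$, and that $U_a\ge0$, $a\in\mathcal A$, are PI functions with
$$U_a(x^a)=0,\qquad U_a+U_{a'}\ge\tau/10\quad(a\ne a'),\qquad|D^pU_a|\le CH^{-|p|}\quad(1\le|p|\le\beta),\tag{13}$$
for some configurations $x^a$.

Take a smooth $\Phi$ with values in $[0,1]$ that equals one at zero and vanishes on $[1/30,\infty)$. The functions $g_a=\Phi(U_a/\tau)$ have disjoint supports. By the chain rule, their derivatives of orders $1,\dots,\beta$ are at most $C/(\tau H^\beta)$. Let $P_X$ be uniform on the $x^a$, so that $\|g_a\|^2=1/|\mathcal A|$. Lemma 7 gives
$$\mathcal R_n(\{P_X\})\ge c\min\{1,\tau H^\beta\}^2\quad\text{whenever}\quad|\mathcal A|\ge n\min\{1,\tau H^\beta\}^2.\tag{14}$$

**Small samples.** By the Varshamov–Gilbert bound, there is $\mathcal A\subset\{\pm1\}^k$ with $|\mathcal A|\ge e^{k/8}\ge n$ and pairwise Hamming distances at least $k/4$. Put $w=\lfloor N/k\rfloor$ and
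$$U_a=\sum_{i=1}^k\Big\{\sqrt{1+(S_i-wa_i)^2}-1\Big\}.$$
To obtain $x^a$, place $w$ points where the $i$th bump equals $a_i$, for each $i$, and place the remaining points at the origin.

By convexity, each index with $a_i\ne a_i'$ contributes at least $2(\sqrt{1+w^2}-1)\ge0.8w$ to $U_a+U_{a'}$. Since $wk\ge N/2$, we get $U_a+U_{a'}\ge N/10$.

In a derivative involving $x_q$, only the summand whose cube contains $x_q$ contributes. Thus (13) holds with $\tau=N$ and $H=h$. Then (14) gives the lower bound $c\min\{1,Nk^{-\gamma}\}^2\asymp\varepsilon_{\rm dep}^2$.

**Large samples.** Choose $N$ disjoint open cubes in $I$ of side $8l$, where $l=1/(8\lceil N^{1/M}\rceil)\asymp\ell$. Denote their centers by $o_i$. For $r\in(0,1]$ put
$$h=lr,\qquad H=l\min\{1,rN^{1/\nu}\},\qquad\tau=N(h/H)^\nu=\max\{Nr^\nu,1\}.$$
Then $\tau H^\beta=l^\beta\Gamma(r)$.

Fix $G:\mathbb R^M\to[0,1]$ with bounded weak derivatives up to order $\beta$, such that $G(0)=0$ and $G(u)\ge\min\{|u|_\infty,1\}^\nu$. For $\beta=1$, take $G(u)=\min\{|u|_\infty,1\}$. For $\beta\ge2$, take a suitable smooth function of $|u|_2^2$.

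Consider the configurations $z$ with $z_i\in o_i+h\{0,\dots,\lfloor1/r\rfloor\}^M$. There are at least $r^{-d}$ of them. Define
$$U_z(x)=\sum_{i=1}^N\prod_{q=1}^NG\{(x_q-z_i)/H\}.$$
This function is PI and vanishes at $z$. Its $i$th summand depends only on the points within $\ell_\infty$-distance $2l$ of $o_i$. Hence at most one summand contributes to any derivative, and the derivative bound in (13) holds.

Let
$$\delta(z,z')=\sum_i\min\{|z_i-z_i'|_\infty/H,1\}^\nu.$$
A cube containing at most one point of $x$ contributes to $U_z(x)+U_{z'}(x)$ at least a quarter of its term in $\delta(z,z')$. There are $N$ points and $N$ cubes, so the cubes with two or more points are no more numerous than the empty ones. Each empty cube contributes one to $U_z(x)$. Therefore
$$\delta(z,z')\le5\{U_z(x)+U_{z'}(x)\}.$$

If $\delta(z,z')<\tau$, then $|z_i-z_i'|_\infty\le H$ for all $i$. This is automatic when $H=l$, and otherwise it follows from $\tau=1$. The integer vectors $v_i=(z_i'-z_i)/h$ then satisfy $\sum_i|v_i|_\infty\le\sum_i|v_i|_\infty^\nu<N$. For fixed $z$, the number of such $z'$ is at most
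$$e^N\Big(\sum_{v\in\mathbb Z^M}e^{-|v|_\infty}\Big)^N\le C_4^d .$$

Greedy selection gives a family $\mathcal A$ of size at least $(C_4r)^{-d}$ on which $\delta\ge\tau$ for distinct pairs, so (13) holds. Take $r=\rho e^{-2\beta}/C_4$. Then
$$|\mathcal A|\ge e^{2\beta d}n\rho^{2\beta}\ge n(N\rho)^{2\beta}\ge n(\tau H^\beta)^2 .$$
Since $\tau H^\beta\asymp K^{-\gamma}\Gamma(\rho)$, part (a) follows from (14). ∎

### D.2 Designs with Bounded Density

Here the bumps must occupy a fixed fraction of the volume of $I^N$, whatever the dimension. We build them from a race of exponential variables. This device is borrowed from correlated sampling and channel simulation (see Holenstein, 2009; Li and Anantharam, 2021). All integrals in this section are with respect to Lebesgue measure.

**Lemma 8.** Let $\theta,h\in(0,1]$, and let $u_a$ be finitely many positive smooth PI functions with
$$|D^pu_a|\le C\theta h^{-|p|}u_a\qquad(1\le|p|\le\beta).\tag{15}$$
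Put $w_a=u_a/\sum_bu_b$, $\bar w_a=\int w_a$ and $\epsilon=\min\{1,h^\beta/\theta\}$. Suppose that for some $D\ge n\epsilon^2$,
$$\int\sum_aw_a\,\mathbb 1\{w_a\ge D\bar w_a\}\ge\delta.\tag{16}$$
Then $\mathcal R_n(\{P_X\})\ge c\delta\epsilon^2$ under Assumption 4.

*Proof.* Let $E_a$ be independent standard exponential variables. Take a smooth $\chi$ with values in $[0,1]$ that vanishes on $[0,0.6]$ and equals one on $[2/3,1]$. Define
$$\Psi_a=\frac{(u_a/E_a)^2}{\sum_b(u_b/E_b)^2},\qquad g_a=\chi(\Psi_a).$$
The $\Psi_a$ sum to one, so the $g_a$ have disjoint supports.

Condition (15) is preserved by squaring, with a larger constant, and by positive linear combinations. The quotient and chain rules then give $|D^pg_a|\le C\theta h^{-\beta}$ for $1\le|p|\le\beta$. Thus $c\epsilon g_a\in\mathcal W_N$ for every realization.

Fix $x$ and $a$ with $w_a(x)\ge D\bar w_a$. The event $w_a(x)/12\le E_a\le w_a(x)/6$ has probability at least $w_a(x)/15$. Condition on a value of $E_a$ in this range.

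First, we have $\mathbb E\min\{v^2/E_b^2,1\}\le2v$ for $v>0$. Hence
$$\mathbb P\Big\{\sum_{b\ne a}(w_b(x)/E_b)^2>16\Big\}\le\sum_{b\ne a}w_b(x)/2\le1/2 .$$
Outside this event, $\Psi_a(x)\ge36/52$ and so $g_a(x)=1$.

Second, $g_a(x')>0$ requires $E_b>E_aw_b(x')/w_a(x')$ for every $b\ne a$. Since $E_a\le1$, the conditional probability of this is
$$e^{E_a}e^{-E_a/w_a(x')}\le w_a(x')/E_a.$$
The conditional mean of $\int g_a^2$ is therefore at most $\bar w_a/E_a\le12/D$. By Markov's inequality, $\int g_a^2>48/D$ with conditional probability at most $1/4$.

Combining these bounds gives $\mathbb P\{g_a(x)=1,\ \int g_a^2\le48/D\}\ge w_a(x)/60$. Summing over $a$ and integrating over $x$, we obtain from (16) that
$$\mathbb E\sum_a\Big(\int g_a^2\Big)\mathbb 1\Big\{\int g_a^2\le48/D\Big\}\ge\delta/60 .$$
Fix a realization for which the sum is at least $\delta/60$, and apply Lemma 7 with $A=48\overline P$. ∎

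**Small samples.** With $S_i$ from (12), put
$$\theta=\sqrt{k/N},\qquad Z_i=\theta S_i,\qquad u_a=\exp\Big(\sum_ia_iZ_i\Big),\quad a\in\{\pm1\}^k.$$
The bumps have disjoint supports, so (15) holds. Moreover,
$$w_a=\prod_i\frac{e^{a_iZ_i}}{2\cosh Z_i}.$$
Reflecting all points of the $i$th cube about its center preserves volume, changes the sign of $Z_i$, and fixes the other $Z_j$. Hence $\bar w_a=2^{-k}$.

Draw $X$ uniformly, and then draw $a$ with probabilities $w_a(X)$. The variable $\iota=\log\{2^kw_a(X)\}$ is at most $k$, and
$$\mathbb E\iota=\sum_i\mathbb E(Z_i\tanh Z_i-\log\cosh Z_i).$$
The function $z\tanh z-\log\cosh z$ vanishes at zero and increases strictly with $|z|$. Also, $\mathbb EZ_i^2=\int\phi^2$ and $\mathbb EZ_i^4\le3+k/N\le4$. The Paley–Zygmund inequality therefore gives $\mathbb E\iota\ge c_1k$, where $c_1>0$ depends only on $\phi$.

It follows that $\mathbb P(\iota\ge c_1k/2)\ge c_1/2$. Choose $C_3=\max\{8,2/c_1\}$. Then (16) holds with $D=e^{c_1k/2}\ge n$ and $\delta=c_1/2$. Lemma 8 gives the lower bound $c\min\{1,Nk^{-1-2\gamma}\}\asymp\varepsilon_{\rm ind}^2$.

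**Large samples.** Let $m\ge1$ be an integer and $\varkappa(t)=e^{-\sqrt{1+t^2}}$. For $z\in(\{1,\dots,m\}^M)^N$ put
$$u_z(x)=\prod_{q,i}\varkappa(mx_{q,i}-z_{q,i}),\qquad w_z=u_z\Big/\sum_{z'}u_{z'}.$$
The denominator factorizes over the coordinates, and each factor is at least $\varkappa(1)$. Hence, for some $C_5\ge1$,
$$\int w_z\le(C_5/m)^d,\qquad\sum_z\sqrt{w_z(x)}\le C_5^d .$$

For each permutation orbit $a$ of the indices $z$, let $u_a=\sum_{z\in a}u_z$. These functions are PI. They satisfy (15) with $\theta=1$ and $h=1/m$, because $|\varkappa^{(j)}|\le C\varkappa$ for $j\le\beta$. Using $N!\le\ell^{-d}$, we get
$$\bar w_a\le\{C_5/(m\ell)\}^d,\qquad\sum_a\sqrt{w_a}\le C_5^d .$$

By the second bound, the orbits with $w_a(x)<C_5^{-2d}/4$ have total weight at most $1/2$. Thus (16) holds with $\delta=1/2$ and $D=\{m\ell/(4C_5^3)\}^d$.

Take $m=\lceil4C_5^3/(\ell\rho)\rceil$. Then $D\ge n\rho^{2\beta}\ge nm^{-2\beta}$, and Lemma 8 gives the lower bound $c(\ell\rho)^{2\beta}\asymp\varepsilon_{\rm ind}^2$. This proves part (b).

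The last construction is valid for every $n$. Without the invariance requirement, Lemmas 7 and 8 apply to the functions $u_z$ themselves. The factor $N!$ then disappears, so $\ell$ is replaced by one. This proves part (c). ∎

## E Proofs of the Corollaries

### E.1 Proof of Corollary 1

(i) We have $\varepsilon_{\rm ind}^2\le N(\log en)^{-1-2\gamma}+N^{-2\gamma}$, which gives sufficiency. If $\log n=O(N^{M/(M+2\beta)})$ along a subsequence, then $\rho$ and $NK^{-1-2\gamma}$ are bounded away from zero along it. Theorem 3(b) for the uniform design gives necessity.

(ii) Sufficiency follows from the second term in $\bar\varepsilon$. If $\log n=O(N^{M/\beta})$ along a subsequence, then $\log n=O(N)$ there. Hence $\rho$ and $NK^{-\gamma}$ are bounded away from zero, and Theorem 3(a) applies.

(iii) With $a=\log n/(N\log N)$, we have
$$\ell^\beta N\rho^\nu=N^{1-\beta/M-\nu aN/(MN+2\beta)}.$$
If $\liminf a>a_*$, then eventually $K=N$ and this quantity is at most a fixed negative power of $N$. It bounds $\varepsilon_{\rm dep}$, so $L\varepsilon_{\rm dep}\to0$.

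If $\limsup a<a_*$, the quantity is eventually at least one. Then $\Gamma(\rho)=N\rho^\nu$, and $K^{-\gamma}\ge\ell^\beta$ gives $\varepsilon_{\rm dep}=1$. ∎

### E.2 Proof of Corollary 2

Give each of the $N+1$ units a mark $a\in\{0,1,2,3\}$ that records its treatment and whether it is the central region. The map $t(u)=\sin^2(7\pi u/2)$ sends each interval $T_a=[2a/7,(2a+1)/7]$ bijectively onto $[0,1]$. Encode a unit with mark $a$ by replacing its first confounder with its preimage in $T_a$.

For $z\in I$, let $\bar z$ be $z$ with $t$ applied to its first coordinate. Choose smooth functions $\chi_a$ with values in $[0,1]$ and disjoint supports, such that $\chi_a=1$ on $T_a$.

For a mark vector $\mathbf a$ with exactly one central unit, let $f_i^{\mathbf a}$ be $f_i$ with the roles and treatments specified by $\mathbf a$. For other mark vectors let $f_i^{\mathbf a}=0$. Define
$$F_i(z_0,\dots,z_N)=\sum_{\mathbf a}f_i^{\mathbf a}(\bar z_0,\dots,\bar z_N)\prod_{q=0}^N\chi_{a_q}(z_{q,1}).$$

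This function is PI and agrees with $f_i$ on encoded data. The summands have disjoint supports, and a derivative of order at most $\beta$ acts on at most $\beta$ units. Hence $F_i$ satisfies Assumption 1 for $N+1$ points, with $J$ replaced by a constant $C$.

Apply Theorem 1 to the encoded data, clipping at this constant. The expected squared error under the law of $(\mathbf X_i,\mathbf A_i)$ is at most $C\bar\varepsilon(n,N+1)^2$. By the overlap condition, the error under the law of $(\mathbf X_i,\pi(\mathbf X_i))$ is at most $\omega$ times as large.

By Jensen's inequality, this bounds the expected squared conditional bias of the $i$th average. Its conditional variance is at most $C/n$. Summing over the regions with the Cauchy–Schwarz inequality completes the proof. ∎
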